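# Limits to robustness in partial-frontier estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The order-$m$ and order-$\alpha$ estimators of a production frontier at $x$ use the data only through the conditional sample, that is, the outputs of the units with inputs at most $x$. We determine how much robustness this construction allows. We consider one output, $p$ inputs, a frontier with slopes bounded above and away from zero, and a density comparable to a power $\beta\ge0$ of the distance to the frontier. A small fraction $\varepsilon$ of the $n$ observations is replaced arbitrarily, and the absolute error is integrated over inputs away from the left border. Put $\rho=p+1+\beta$. Among estimators that read $J\le p$ conditional samples for each fitted value, the minimax risk is of exact order $n^{-1/\rho}+\varepsilon^{1/(\rho-J)}$, even if the conditioning points are chosen sequentially from a countable set. No estimator improves on the rate for $J=p$. In particular, for $p\ge2$, no choice of order, bias correction or outlier diagnostic based on the conditional sample alone makes a partial frontier rate-optimal at all contamination levels. The lower bound rests on an explicit contamination that hides a shift of the frontier from any $J<p$ conditional samples.

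*JEL classification:* C13; C14; D20

*Key words:* contamination, econometric frontiers, lower bounds, masking, minimax rates.

## 1 Introduction

A central problem of efficiency analysis is to estimate, from independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of a production unit $(X,Y)\in\mathbb R^p_+\times\mathbb R_+$, the largest output $\varphi(x)$ attainable with inputs $x$. When $\varphi$ is nondecreasing, $\varphi(x)$ is the upper endpoint of $F(y|x)=\mathbb P(Y\le y\,|\,X\le x)$. This reduces the problem to the univariate *conditional sample*
$$\mathcal S(x)=\{(i,Y_i):X_i\le x\},$$
whose empirical distribution function we denote by $\hat F_n(\cdot|x)$.

The largest output in $\mathcal S(x)$ is the Free Disposal Hull (FDH) estimator of Deprins et al (1984), which one outlier can ruin. The standard remedies are the order-$m$ frontier of Cazals et al (2002) and the order-$\alpha$ frontier of Aragon et al (2005),
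$$\hat\xi_{m,n}(x)=\int_0^\infty\big(1-[\hat F_n(y|x)]^m\big)dy,\qquad \hat q_{\alpha,n}(x)=\inf\{y\ge0:\hat F_n(y|x)\ge\alpha\}.$$
Their influence functions were studied by Daouia and Ruiz-Gazen (2006). Daouia and Gijbels (2011) found the breakdown value $1/n$ for the first and, asymptotically, $(1-\alpha)\mathbb P(X\le x)$ for the second. They bounded the bias of $\hat q_{\alpha,n}(x)$ under contamination and concluded that, for estimating $\varphi(x)$, the order should vary with $x$ and $n$. They also proposed to expose outliers by following the gap between $\hat\xi_{m,n}(x)$ and the quantile frontier of order $2^{-1/m}$ as $m$ grows.

Other refinements include extreme-value extrapolation (Daouia et al 2010), bias correction (Daouia et al 2012), and robustified frontiers based on $Y\mathbb 1(X\le x)$ (Daouia et al 2021). See Daouia and Laurent (2026) for a recent account. At given tuning parameters, each of these is again a function of $\mathcal S(x)$. To our knowledge, their robustness has been examined one estimator at a time, and no limit specific to the construction is known.

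The available lower bounds concern arbitrary estimators. For clean data they are due to Korostelev et al (1995) and Härdle et al (1995). Under contamination, the usual argument exhibits two models that are close in total variation (Donoho and Liu 1988, Chen et al 2018). Neither approach measures what is lost by reducing the data to $\mathcal S(x)$.

In this paper we determine that loss up to constants, and find how many conditional samples are needed to remove it. Section 2 introduces the model, whose frontiers are Lipschitz with slopes bounded away from zero, and an integrated risk under replacement of $k=\varepsilon n$ observations. The FDH rate on clean data is $n^{-1/\rho}$. With the best orders chosen without looking at the outputs, contamination adds $\varepsilon^{1/(\rho+1)}$ for the order-$m$ frontier of bounded data, and $\varepsilon^{1/\rho}$ for the order-$\alpha$ frontier.

Section 3 contains the main result. For $J<p$, and starting from any distribution in the model, we construct a contamination of mass $O(\delta^{\rho-J})$ that hides a frontier shift of size $\delta$ from any $J$ conditional samples, whatever the sample size. Section 4 shows that the resulting lower bound is attained. Thus $J\le p$ conditional samples preserve the FDH rate under $O(n^{J/\rho})$ outliers and no more. Section 5 concludes, and the proofs are in the Appendix.

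## 2 Robustness of the classical partial frontiers

Fix $\beta\ge0$ and an integer $L\ge2$, and put $\rho=p+1+\beta$. Let $e_1,\dots,e_p$ be the coordinate vectors. We denote by $\mathcal P_L$ the set of distributions with a frontier $\varphi$ on $[0,1]^p$ and a density $f$ such that:

**(A1)** $1/L\le\varphi\le L$, and $t/L\le\varphi(x+te_i)-\varphi(x)\le Lt$ whenever $t>0$ and $x,x+te_i\in[0,1]^p$.

**(A2)** $1/L\le f(x,y)/\{\varphi(x)-y\}^\beta\le L$ for $x\in[0,1]^p$ and $0\le y<\varphi(x)$, and $f=0$ elsewhere.

These are uniform versions of the conditions under which the FDH estimator converges at the rate $n^{-1/\rho}$ (Daouia et al 2010, Corollary 2.2). The case $\beta=0$ is that of a density with a jump at the frontier.

As in the definition of the breakdown value (Donoho and Huber 1983), let $(X,Y)^n_k$ be any sample obtained by replacing at most $k$ observations with arbitrary points of $\mathbb R_+^{p+1}$. We measure the error of an estimator $\hat\varphi$, computed from this sample, by
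$$R_{n,k}(\hat\varphi,P)=\mathbb E\sup_{(X,Y)^n_k}\int_{\mathcal X}|\hat\varphi(x)-\varphi(x)|\,dx,\qquad\mathcal X=[1/2,1]^p,$$
with outer expectation if needed. On $\mathcal X$ the probability $\mathbb P(X\le x)$ is bounded away from zero, so none of our lower bounds is caused by small conditional samples at the left border.

Throughout, $\varepsilon=k/n$. The letters $c,C$ and the symbol $\asymp$ refer to positive constants depending only on $(p,\beta,L)$. Statements about $R_{n,k}$ are made for $n\ge n_0$ and $0\le\varepsilon\le\varepsilon_0$, where $n_0$ and $\varepsilon_0$ are such constants.

The order-$m$ frontier has infinite risk as soon as $k\ge1$. To obtain an informative comparison, we cap the observed outputs at $2L$ before computing either partial frontier. We set $\hat F_n(\cdot|x)\equiv1$ if $\mathcal S(x)$ is empty.

**Proposition 2.1.** *Let $P\in\mathcal P_L$, and let the orders $m$ and $\alpha$ be measurable functions of $x$ and of the observed inputs, possibly depending on $n$, $k$ and $P$. Then, with outputs capped at $2L$,*
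$$\inf_m R_{n,k}(\hat\xi_{m,n},P)\asymp n^{-1/\rho}+\varepsilon^{1/(\rho+1)},\qquad \inf_\alpha R_{n,k}(\hat q_{\alpha,n},P)\asymp n^{-1/\rho}+\varepsilon^{1/\rho}.$$

This expresses the advantage of the quantile frontier as a difference of rates. It also shows that both estimators lose the FDH rate once the number of outliers is unbounded. One may hope to repair this by inspecting the outputs before choosing the order. We next bound what any such inspection can achieve.

## 3 Masking by anomalous data

We allow the statistician to consult several conditional samples.

**Definition 3.1.** A *$J$-sample rule* chooses $x^1\in[0,1]^p$ and reads $\mathcal S(x^1)$. It then chooses $x^2\in[0,1]^p$ as a measurable function of what it has read, reads $\mathcal S(x^2)$, and so on. After $J$ readings it returns a measurable function of $\mathcal S(x^1),\dots,\mathcal S(x^J)$. Each $x^j$ takes at most countably many values. The class $\mathcal E_J$ consists of the jointly measurable estimators $\hat\varphi$ such that, for every $x\in\mathcal X$, $\hat\varphi(x)$ is returned by a $J$-sample rule, which may depend on $x$, $n$ and $k$.

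The countability requirement holds when the conditioning points are fixed in advance or computed in finite precision. The class $\mathcal E_1$ contains the FDH estimator and all partial frontiers whose order is selected from $\mathcal S(x)$. It also contains any correction based on the whole curves $m\mapsto\hat\xi_{m,n}(x)$ and $\alpha\mapsto\hat q_{\alpha,n}(x)$.

**Theorem 3.1.** *Let $1\le J\le p-1$. There are constants $L'$, $N_0$ and $C$ with the following property. For every $P_0\in\mathcal P_L$, with frontier $\varphi_0$, and every $\delta=1/N$ with integer $N\ge N_0$, there exist*

- *a distribution $P_1\in\mathcal P_{L'}$ whose frontier satisfies $\varphi_0+\delta\le\varphi_1\le\varphi_0+3\delta$,*
- *a number $\eta\le C\delta^{\rho-J}$ in $]0,1[$ and a random probability measure $Q$ on $[0,1]^p\times[0,2L]$,*

*such that, for every $n$ and every event $B$ whose indicator is returned by a $J$-sample rule,*
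$$|\mathbb P_1(B)-\mathbb P_0(B)|\le1/4.$$
*Here, under $\mathbb P_\theta$, one first draws $Q$ and then $n$ independent observations from $(1-\eta)P_\theta+\eta Q$.*

The contamination has the same law under both hypotheses and is chosen before the rule. It therefore acts at all $x$ simultaneously, which gives a bound on the integrated risk.

**Corollary 3.1.** *Let $1\le J\le p-1$ and $k\ge1$. For every $P_0\in\mathcal P_L$ there is $P_1\in\mathcal P_{L'}$ such that*
$$\inf_{\hat\varphi\in\mathcal E_J}\ \max_{\theta=0,1}R_{n,k}(\hat\varphi,P_\theta)\ge c\,\varepsilon^{1/(\rho-J)}.$$

The exponent can be understood as follows. Raising the frontier by $\delta$ moves a mass of order $\delta^{\beta+1}$, which is what outliers would have to imitate in the full data. We arrange the move so that the density of $Y$ on any set $\{X\le x\}$ changes by only $O(\delta^{\rho-1})$, on a bounded number of intervals of length $O(\delta)$. A group of outliers with small inputs and an irregular output density of that height masks the change. Since this group belongs to every $\mathcal S(x)$, one group suffices when $J=1$.

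With $J$ readings the statistician can subtract samples, and in effect observes the conditional samples at all $2^J-1$ coordinatewise minima of $x^1,\dots,x^J$. Lemma B.2 shows that any smooth function can be stably interpolated at these minima by combinations of products of at most $J-1$ univariate distribution functions, placed on a grid of mesh $\delta$. There are $O(\delta^{1-J})$ such products, and each requires one group of outliers.

The lemma is in the spirit of Newton and Kergin interpolation, where degree $J-1$ handles $J$ points (Kergin 1980). To deal with sequential choices we borrow the use of Laplace noise from differential privacy and adaptive data analysis (Dwork et al 2006, 2015). Hiding a signal from a restricted class of procedures by means of contamination is also the theme of Diakonikolas et al (2017), for statistical queries in high-dimensional Gaussian models.

**Remark 3.1.** If $\varphi_0(x)=1+x_1+\dots+x_p$, the construction gives $\varphi_1=\varphi_0+2\delta$. Assuming a smooth, concave or even linear frontier therefore does not remove the bound.

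**Remark 3.2.** For $J=1$ the masking outliers have inputs at the origin. This is inessential for estimators based on $\mathcal S(x)$ itself, since moving those inputs anywhere in $[0,1/2]^p$ leaves $\mathcal S(x)$ unchanged for all $x\in\mathcal X$.

## 4 Optimal rates

We now construct estimators that attain the bound. Let $1\le J\le p$, and put
$$h=n^{-1/\rho},\qquad\sigma=\rho-J+1,\qquad\lambda=\{4L(\beta+1)(8pL^2)^\rho\}^{-1}.$$
For $x\in\mathcal X$, the units that appear in $\mathcal S(x)$ but in none of $\mathcal S(x-he_i)$, $1\le i<J$, are those with inputs in
$$A_x=\{u\le x:\ u_i>x_i-h\ \text{ for } 1\le i<J\}.$$
We locate $\varphi(x)$ by nested intervals $[a_l,a_l+s_l]$, where $s_l=L(2/3)^l$.

**[1]** Start with $l=0$ and $a_0=0$.

**[2]** If $s_l<h$, stop and return $\check\varphi_J(x)=a_l$.

**[3]** Count the units with $X_i\in A_x$ and $a_l+s_l/3<Y_i\le a_l+s_l$. If there are at least $\lambda(s_l/h)^\sigma$ of them, put $a_{l+1}=a_l+s_l/3$. Otherwise put $a_{l+1}=a_l$. Increase $l$ by one and go to **[2]**.

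The estimator $\check\varphi_J$ belongs to $\mathcal E_J$. It uses $\beta$ and $L$, but not the number of outliers, and its conditioning points are fixed in advance.

**Theorem 4.1.** *For $1\le J\le p$ and all $P\in\mathcal P_L$,*
$$R_{n,k}(\check\varphi_J,P)\le C\{n^{-1/\rho}+\varepsilon^{1/(\rho-J)}\}.$$

**Remark 4.1.** The same bound holds for the capped output in $\mathcal S(x)$ nearest to $\check\varphi_J(x)$, which is an order-$\alpha$ frontier with a data-driven order. For $J=1$ this improves on every choice of $\alpha$ allowed in Proposition 2.1 whenever $k\to\infty$ and $\varepsilon\to0$.

Corollary 3.1 and Theorem 4.1 determine the cost of contamination for $J<p$. Standard arguments supply the sampling term and the benchmark for unrestricted estimators.

**Theorem 4.2.** *There is $L_*=L_*(p,\beta)$ such that, for $L\ge L_*$ and $1\le J\le p$,*
$$\inf_{\hat\varphi\in\mathcal E_J}\ \sup_{P\in\mathcal P_L}R_{n,k}(\hat\varphi,P)\asymp n^{-1/\rho}+\varepsilon^{1/(\rho-J)}.$$
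*The infimum over all estimators has the same order as the infimum over $\mathcal E_p$.*

Table 1 collects the results. Each additional conditional sample, up to the $p$th, multiplies the number of tolerable outliers by $n^{1/\rho}$.

*Table 1: Cost of contamination over $\mathcal P_L$, $L\ge L_*$.*

| Estimators | Term added to $n^{-1/\rho}$ | FDH rate retained if and only if |
|---|---|---|
| Order-$m$, as in Proposition 2.1 | $\varepsilon^{1/(\rho+1)}$ | $k=0$ for large $n$ |
| Order-$\alpha$, as in Proposition 2.1 | $\varepsilon^{1/\rho}$ | $k=O(1)$ |
| Best in $\mathcal E_J$, $1\le J\le p$ | $\varepsilon^{1/(\rho-J)}$ | $k=O(n^{J/\rho})$ |
| Best of all | $\varepsilon^{1/(\rho-p)}$ | $k=O(n^{p/\rho})$ |

For example, take $p=3$, $\beta=0$ and $k\asymp n^{3/4}$. The two classical frontiers have risks of order $n^{-1/20}$ and $n^{-1/16}$. The best possible use of one conditional sample gives $n^{-1/12}$, two give $n^{-1/8}$, and three restore the FDH rate $n^{-1/4}$.

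## 5 Conclusions

Under (A1)–(A2), choosing the order of a partial frontier from the conditional sample improves its integrated risk under contamination. With one input this is enough to reach the optimal rate. With several inputs it is not, because the same outliers enter the conditional samples at many input levels. Exactly $p$ conditional samples per fitted value are needed for rate-optimality at all contamination levels.

This bears on the two diagnostics of Daouia and Gijbels (2011). A correction at $x$ based on their local distance curve at $x$ belongs to $\mathcal E_1$. Their global deletion procedure pools all input levels, and only the unrestricted bound applies to it. Our results show that some pooling is necessary when $p\ge2$, but do not determine the risk of that procedure.

The results concern the full frontier with a single output, and we have not optimized the constants. Frontiers with flat parts, adaptation to $\beta$ and $L$, and the finite-sample choice of $\lambda$ are not treated here.

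## Appendix: lemmas and proofs

We use Chernoff's bound in the following form: a binomial variable with mean at least $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.

### A Robustness

**Lemma A.1.** *Let $P\in\mathcal P_L$, $x\in\mathcal X$ and $\pi_t=\mathbb P(X\le x,\,Y>\varphi(x)-t)$. Then $ct^\rho\le\pi_t\le Ct^\rho$ for $0<t\le L$. In the notation of Section 4, for $h\le s\le L$,*
$$n\,\mathbb P\big(X\in A_x,\ Y>\varphi(x)-s/3\big)\ge4\lambda(s/h)^\sigma.\tag{A.1}$$

**Proof** If $u\le x$ and $\varphi(u)>\varphi(x)-t$, then $x_i-u_i\le Lt$ for all $i$. Hence $\pi_t\le(Lt)^p\cdot t\cdot Lt^\beta$.

Put $b=s/(8pL^2)$, so that $b\le\min(1/2,1/L)$. Consider the pairs $(u,y)$ with
$$0\le x_i-u_i<bh/s\ \ (i<J),\qquad0\le x_i-u_i<b\ \ (i\ge J),\qquad0<\varphi(u)-y<b.$$
They lie in the support, and satisfy $u\in A_x$ and $y>\varphi(x)-(pL+1)b>\varphi(x)-s/3$. By (A2) their probability is at least $(h/s)^{J-1}b^\rho/\{L(\beta+1)\}$. Since $n=h^{-\rho}$, this gives (A.1). For $J=1$ the computation does not use $s\ge h$, and yields the lower bound on $\pi_t$. $\square$

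**Proof of Proposition 2.1** Fix $x\in\mathcal X$. Let $n_x$ be the size of the clean conditional sample, and $n_{x,t}$ the number of its outputs exceeding $\varphi(x)-t$. Let $Z_j$ be its $j$th largest output, with $Z_j=0$ for $j>n_x$.

*Lower bounds.* Replace the first $k$ units either all by $(0,2L)$ or all by $(0,0)$, and mark the resulting estimates by $+$ and $-$. The two samples have the same inputs, hence the same orders. It suffices to bound from below the expected sum of the two absolute errors at $x$.

The estimates $\hat q^\pm$ have the same rank $j$, counted from the top. If $j\le k$ then $\hat q^+=2L$, and otherwise $\hat q^-\le Z_{k+1}$. So the sum of the errors is at least $\varphi(x)-Z_{k+1}$. For $t\le1/L$, Markov's inequality gives
$$\mathbb P(Z_{k+1}>\varphi(x)-t)\le Cnt^\rho/(k+1).$$
Taking $t=c\{(k+1)/n\}^{1/\rho}$ proves the bound for $\hat q_{\alpha,n}$.

Since $\hat\xi^-\le Z_1$, the same argument gives the term $n^{-1/\rho}$ for $\hat\xi_{m,n}$. Now let $k\ge1$ and $t=\varepsilon^{1/(\rho+1)}/L$. Let $\vartheta$ be the fraction of the conditional sample marked $-$ that exceeds $\varphi(x)-t$. As $\hat\xi^\pm$ is the mean of the maximum of $m$ draws with replacement,
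$$\hat\xi^+-\hat\xi^-\ge L\{1-(1-\varepsilon)^m\}\ge\tfrac12\min(1,m\varepsilon),\qquad\varphi(x)-\hat\xi^-\ge t(1-m\vartheta).$$
We have $\mathbb E\vartheta\le\pi_t/\mathbb P(X\le x)\le Ct^\rho$, so $\vartheta\le2Ct^\rho$ with probability at least $1/2$. On this event the second difference is at least $t/2$ if $m\le1/(4Ct^\rho)$, and the first is at least $ct$ otherwise.

*Upper bounds.* Choose $\alpha$ so that $\hat q_{\alpha,n}(x)$ is the $(k+1)$th largest observed output whenever that exists. If $Z_{2k+1}>0$, it lies in $[Z_{2k+1},\varphi(x)]$. In all cases its error is at most $2L^2\{\varphi(x)-Z_{2k+1}\}$. For $C\varepsilon^{1/\rho}\le t\le\varphi(x)$, Chernoff's bound gives $\mathbb P(n_{x,t}\le2k)\le e^{-cnt^\rho}$. Integrating over $t$ gives the claim.

Contamination changes $\hat F_n(\cdot|x)$ by at most $2k/(n_x+1)$ in sup-norm, and $\mathbb E(n_x+1)^{-1}\le C/n$. The expected largest change in $\hat\xi_{m,n}(x)$ is thus at most $Cm\varepsilon$. On clean data, for $m\le n$,
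$$\mathbb E\{\varphi(x)-\hat\xi_{m,n}(x)\}\le\int_0^{\varphi(x)}\mathbb Ee^{-mn_{x,t}/n}dt\le\int_0^{\varphi(x)}e^{-m\pi_t/2}dt\le Cm^{-1/\rho}.$$
Take $m=n$ if $k=0$, and $m=\lceil\varepsilon^{-\rho/(\rho+1)}\rceil$ otherwise. $\square$

### B Masking

Here $p\ge2$ and $\delta=1/N$. We work in the rescaled variables $u=Nx$ and $v=Ny$. Let $C_b^d$ be the space of functions on $\mathbb R^p$ with bounded continuous derivatives of orders $0,\dots,d$, and let $\|g\|_d$ be the largest of their sup-norms.

**Lemma B.1.** *For $P_0\in\mathcal P_L$ and $N>4L$ there are $P_1\in\mathcal P_{L'}$, with $\delta\le\varphi_1-\varphi_0\le3\delta$, and a function $\Psi$ on $\mathbb R^p\times\mathbb R$ such that*
$$\int_{[0,x]}(f_1-f_0)(x',y)\,dx'=\delta^{\rho-1}\Psi(Nx,Ny),\qquad x\in[0,1]^p,\ y\ge0.\tag{B.1}$$
*Moreover:*

*(i) The map $v\mapsto\Psi(\cdot,v)$ is continuous into $C_b^{p-2}$, with $\|\Psi(\cdot,v)\|_{p-2}\le C$ and*
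$$\|\Psi(\cdot,v+t)-2\Psi(\cdot,v)+\Psi(\cdot,v-t)\|_{p-2}\le Ct^2.$$

*(ii) For each $u\in[0,N]^p$, the function $\Psi(\cdot,v)$ vanishes near $u$ unless $v$ lies in one of $2^p$ closed intervals of length $5$, which depend on $u$ and are contained in $]0,2LN[$.*

**Proof** Extend $\varphi_0$ to $\mathbb R^p$ by $\varphi_0(x)=\varphi_0(\bar x)+\sum_i(x_i-\bar x_i)$, where $\bar x$ is the projection of $x$ on $[0,1]^p$. This preserves the slope bounds. Fix a smooth symmetric probability density $\omega$ supported in $\{\sum_i|z_i|\le1/L\}$, and put
$$\phi(u)=2+\int N\varphi_0\big((u-z)/N\big)\,\omega(z)\,dz,\qquad\varphi_1(x)=\delta\phi(Nx).$$
Then $\delta\le\varphi_1-\varphi_0\le3\delta$ and $1/L\le\partial_i\phi\le L$. The derivatives of $\phi$ of orders $1,\dots,p$ are bounded by $C$, since all but one differentiation can be put on $\omega$.

Let $\chi$ be smooth, equal to $1$ on $]-\infty,4]$ and to $0$ on $[5,\infty[$. For a constant $K\ge1$, put $\psi(t)=t_+^{p+\beta}e^{Kt}\chi(t)$. This function is supported in $[0,5]$ and has a Lipschitz derivative of order $p-1$. With $t=\phi(u)-v\ne0$, the chain rule gives
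$$D(u,v):=\partial_{u_1}\cdots\partial_{u_p}\psi(\phi(u)-v)=\psi^{(p)}(t)\prod_i\partial_i\phi(u)+\sum_{j=1}^{p-1}b_j(u)\psi^{(j)}(t),$$
where the $b_j$ are bounded independently of $K$ and $N$. Set $D=0$ when $t=0$.

On $]0,4]$ we have $\psi^{(j)}(t)=e^{Kt}(K+d/dt)^jt^{p+\beta}$. For $j\le p$, the last factor is a combination of $t^{p+\beta-i}$, $0\le i\le j$, with positive coefficients. Hence $0\le\psi^{(j)}\le\psi^{(j+1)}/K$ there for $j<p$. Fix $K$ so large that the sum over $j$ is at most half the leading term in absolute value. Then $D\asymp t^\beta$ for $0<t\le4$. Also $|D|\le C$ everywhere, and $D=0$ for $t\notin\,]0,5[$.

On $[0,1]^p\times\mathbb R_+$ define
$$f_1(x,y)=f_0(x,y)+\gamma\delta^\beta D(Nx,Ny),$$
where the constant $\gamma>0$ satisfies $\gamma|D|\le1/(2L)$. Note that $\delta t=\varphi_1(x)-y$. There are three cases.

- If $t\le0$, then $f_1=0$.
- If $0<t\le4$, then $0\le f_0\le L(\delta t)^\beta$, so $f_1\asymp(\delta t)^\beta$.
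- If $t>4$, then $\delta t/4\le\varphi_0(x)-y\le\delta t$ and $f_0\ge\delta^\beta/L$. So $f_0/2\le f_1\le3f_0/2$, and again $f_1\asymp(\delta t)^\beta$.

For $I\subset\{1,\dots,p\}$, let $u_{(I)}$ be $u$ with the coordinates outside $I$ set to zero. Integrating the mixed derivative over $[0,x]$ gives (B.1) with
$$\Psi(u,v)=\gamma\sum_I(-1)^{p-|I|}\psi\big(\phi(u_{(I)})-v\big).$$
Property (ii) follows, since $N/L+1\le\phi\le NL+3$ on $[0,N]^p$. For such $u$, all the summands $\psi(\phi(u_{(I)})-v)$ have the same integral over $v\ge0$, so $\int_0^\infty\Psi(u,v)dv=0$. Thus $f_1$ is a probability density and $P_1\in\mathcal P_{L'}$ for a constant $L'$.

Finally, each $u$-derivative of $\Psi$ of order at most $p-2$ is a sum of terms $b(u)\psi^{(j)}(\phi(u_{(I)})-v)$ with $b$ bounded and $j\le p-2$. These $\psi^{(j)}$ have bounded Lipschitz derivatives, which proves (i). $\square$

The next lemma is the reason why few outliers suffice. Let $\Lambda(t)=1/(1+e^{-t})$. Let $\mathcal H_d$ be the set of products of at most $d$ factors of the form $u\mapsto\Lambda(u_i-z)$, with $1\le i\le p$ and $z\in\{0,\dots,N\}$. Repetitions are allowed, the empty product is $1$, and $\mathcal H_{-1}=\emptyset$. For $d\le p$ we have $|\mathcal H_d|\le CN^d$. Given points $u^1,\dots,u^J$ and a nonempty $S\subset\{1,\dots,J\}$, write $u^S$ for the coordinatewise minimum of the $u^j$, $j\in S$.

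**Lemma B.2.** *Let $u^1,\dots,u^J\in[0,N]^p$ and $\Gamma=\prod_{i=1}^p\{u_i^1,\dots,u_i^J\}$. There are linear functionals $\ell_H$ on $C_b^{J-1}$, indexed by $H\in\mathcal H_{J-1}$, such that*
$$g(u^S)=\sum_H\ell_H(g)H(u^S)\qquad\text{for all }g\in C_b^{J-1}\text{ and all }S\ne\emptyset.$$
*The sum $\sum_H\|\ell_H\|$ is bounded by a constant depending only on $p$ and $J$. If $g$ vanishes near $\Gamma$, then $\ell_H(g)=0$ for all $H$.*

**Proof** We use induction on $J$. For $J=1$ take $\ell_1(g)=g(u^1)$.

Let $J\ge2$, and let $a$ be the coordinatewise minimum of all $J$ points. Put $z_i=\lfloor a_i\rfloor$ and $\kappa_i(u)=\Lambda(u_i-z_i)-\Lambda(a_i-z_i)$. Define
$$g_i(u)=\frac{g(u_1,\dots,u_i,a_{i+1},\dots,a_p)-g(u_1,\dots,u_{i-1},a_i,\dots,a_p)}{\kappa_i(u)},$$
extended by continuity to $u_i=a_i$. Telescoping gives $g=g(a)+\sum_i\kappa_ig_i$.

We claim that $\|g_i\|_{J-2}\le C\|g\|_{J-1}$. Where $|u_i-a_i|>1$, this holds because $|\kappa_i|\ge c$ and $\kappa_i$ has bounded derivatives. Where $|u_i-a_i|<2$, it follows from
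$$g_i(u)=\frac{\int_0^1\partial_ig\big(u_1,\dots,u_{i-1},a_i+s(u_i-a_i),a_{i+1},\dots,a_p\big)\,ds}{\int_0^1\Lambda'\big(a_i-z_i+s(u_i-a_i)\big)\,ds},$$
whose denominator is at least $\Lambda'(3)$. Moreover, $\Gamma$ is a product set containing $a$. So if $g$ vanishes near $\Gamma$, then $g(a)=0$ and each $g_i$ vanishes near $\Gamma$.

Choose $j(i)$ with $u_i^{j(i)}=a_i$. Apply the induction hypothesis to $g_i$ and the $J-1$ points $u^j$, $j\ne j(i)$, whose grid is contained in $\Gamma$. Call the interpolant $\tilde g_i$. If $j(i)\in S$, then $\kappa_i(u^S)=0$. If $j(i)\notin S$, then $\tilde g_i(u^S)=g_i(u^S)$. Therefore $g(a)+\sum_i\kappa_i\tilde g_i$ agrees with $g$ at every $u^S$.

For $H\in\mathcal H_{J-2}$, the function $\kappa_iH$ is a combination of two members of $\mathcal H_{J-1}$ with coefficients of modulus at most one. Collecting terms gives functionals with the stated properties. $\square$

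**Proof of Theorem 3.1** Take $P_1$ and $\Psi$ from Lemma B.1.

*Step 1: the contamination.* For $H\in\mathcal H_{J-1}$, the function $x\mapsto H(Nx)$ is a product of continuous nondecreasing functions of the separate coordinates, with values in $[0,1]$. It thus equals $\nu_H([0,x])$ for a product measure $\nu_H$ on $[0,1]^p$ of mass at most one, whose factors have atoms at zero.

We use the Faber–Schauder functions $\tau(v)=(1-2^l|v-z|)_+$ with centre $z\in\,]0,2LN[$. Here $z$ is an integer at level $l=0$ and an odd multiple of $2^{-l}$ at level $l\ge1$. The functions of one level are supported in $[0,2LN]$ and sum to at most one.

Call an index $r=(H,\tau)$ *low* if $H\in\mathcal H_{J-2}$, and *top* if $H\in\mathcal H_{J-1}\setminus\mathcal H_{J-2}$. Let $l$ denote the level of $\tau$, and put $T_l=N(l+1)$. Take independent variables $U_r$ as follows:

- for top $r$, $U_r$ is uniform on $[0,1]$;
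- for low $r$, $U_r$ has density proportional to $\exp(-|s-T_l|/\sqrt N)$ on $[0,2T_l]$.

Let $\Pi$ be the law of $U=(U_r)$, and $\mathcal U$ the product of these intervals. For a constant $M\ge1$, to be fixed at the end, put
$$\mu_U(dx,dy)=M\delta^{\rho-1}\sum_{r=(H,\tau)}2^{-l/2}U_r\,\nu_H(dx)\,\tau(Ny)\,dy.$$
For all $U\in\mathcal U$, the mass of this positive measure is at most
$$2LM\delta^{\rho-1}\sum_{l\ge0}2^{-l/2}\big(|\mathcal H_{J-1}|+2T_l|\mathcal H_{J-2}|\big)\le CM\delta^{\rho-J}=:\eta.$$
We have $\eta<1$ for large $N$. Define $\eta Q$ to be $\mu_U$ plus an atom at $(\mathbf 1,0)$ carrying the missing mass, where $\mathbf 1=(1,\dots,1)$.

We need two properties of $\Pi$. First, for $w\in\ell^1$ and measurable $F\ge0$ on $\mathcal U$,
$$\int\mathbb 1(U+w\in\mathcal U)F(U+w)\,d\Pi\le e^{\|w\|_{\ell^1}/\sqrt N}\int F\,d\Pi.\tag{B.2}$$
For indicators of cylinder sets this follows by comparing the coordinate densities, and it extends by a monotone class argument. It also holds with one coordinate omitted.

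Second, let $G$ be the event that $|U_r-T_l|\le T_l/2$ for all low $r$. There are at most $CN^{J-1}2^l$ low indices of level $l$. Hence
$$\Pi(G^c)\le CN^{J-1}\sum_{l\ge0}2^le^{-\sqrt N(l+1)/2}\longrightarrow0\quad\text{as }N\to\infty.\tag{B.3}$$

*Step 2: changes that fixed conditional samples cannot see.* Fix $\mathbf x=(x^1,\dots,x^J)$, and put $u^j=Nx^j$. Consider two measures of the form $(1-\eta)P_\theta+\mu_U$ that agree on $[0,x^S]\times E$ for every Borel set $E$ and every nonempty $S\subset\{1,\dots,j\}$.

Their completions by an atom at $(\mathbf 1,0)$ also agree on these sets. Indeed, either none of the sets contains the atom, or one of $x^1,\dots,x^j$ equals $\mathbf 1$ and the two missing masses are equal. By inclusion–exclusion, the values on these sets determine the joint law of the indicators $\mathbb 1(X\le x^i)$, $i\le j$, and of $Y$ when some indicator equals one. So the two completions give the same law to $(\mathcal S(x^1),\dots,\mathcal S(x^j))$. We apply this observation twice.

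(a) *There is $w=w(\mathbf x)$ with $\|w\|_{\ell^1}\le C/M$ such that the $J$ samples have the same law under $(P_1,U)$ as under $(P_0,U+w)$, whenever $U,U+w\in\mathcal U$.*

To see this, put $c_H(v)=\ell_H(\Psi(\cdot,v))$, which is allowed because $J-1\le p-2$. By Lemmas B.1 and B.2, the $c_H$ are continuous and vanish outside a common union of at most $(2J)^p$ intervals of length $5$ in $]0,2LN[$. Expand $c_H=\sum_\tau c_{H,\tau}\tau$. The coefficient is $c_H(z)$ at level $0$, and
$$c_H(z)-\tfrac12\{c_H(z-2^{-l})+c_H(z+2^{-l})\}$$
at level $l\ge1$. At level $l$, at most $C2^l$ coefficients are nonzero, and each is bounded by $C\|\ell_H\|4^{-l}$. Thus $w_{H,\tau}=(1-\eta)2^{l/2}c_{H,\tau}/M$ has the stated norm. By Lemma B.2 and (B.1),
$$(\mu_{U+w}-\mu_U)([0,x^S]\times dy)=(1-\eta)\delta^{\rho-1}\Psi(u^S,Ny)\,dy=(1-\eta)(P_1-P_0)([0,x^S]\times dy),$$
which proves (a).

(b) *For each top $r$ there is $d=d(\mathbf x,r)$, equal to $1$ at $r$ and to $0$ at the other top indices, with $\|d\|_{\ell^1}\le C$, such that the first $J-1$ samples have the same law under $(P_1,U)$ as under $(P_1,U+td)$, whenever $U,U+td\in\mathcal U$.*

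For $J=1$ there is nothing to prove. Otherwise let $r=(H,\tau)$. Since $\|H\|_{J-2}\le C$, Lemma B.2 for $u^1,\dots,u^{J-1}$ gives $H=\sum_{H'\in\mathcal H_{J-2}}a_{H'}H'$ at the coordinatewise minima of those points, with $\sum|a_{H'}|\le C$. Take $d_r=1$, $d_{(H',\tau)}=-a_{H'}$, and zero elsewhere.

*Step 3: sequential rules.* Fix a $J$-sample rule returning the indicator of $B$. The event that it selects $\mathbf x$ and that $B$ occurs is determined by the samples at the fixed points $x^1,\dots,x^J$. The event that it selects $\mathbf x$ is determined by the first $J-1$ of these samples. Let $F_{\mathbf x}(U)$ be the probability of the latter event under $(P_1,U)$. Then $\sum_{\mathbf x}F_{\mathbf x}(U)=1$, the sum being countable.

Apply (a) and (B.2) for each $\mathbf x$, and sum. This gives
$$\mathbb P_1(B)\le e^{C/\sqrt N}\,\mathbb P_0(B)+\Pi(G^c)+\sum_{\mathbf x}\int_G\mathbb 1\big(U+w(\mathbf x)\notin\mathcal U\big)F_{\mathbf x}\,d\Pi.\tag{B.4}$$
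On $G$, every low coordinate is at distance at least $N/2$ from the ends of its interval. For large $N$, the indicator in (B.4) can therefore equal one only if, for some top $r$,
$$U_r\in I_r:=\{s\in[0,1]:s+w_r(\mathbf x)\notin[0,1]\}.$$
The set $I_r$ has length at most $|w_r(\mathbf x)|$.

Fix $\mathbf x$, a top index $r$, and $s,s'\in[0,1]$. If $U\in G$ and $U_r=s$, then $U+(s'-s)d\in\mathcal U$ for large $N$, and by (b) the function $F_{\mathbf x}$ has the same value there as at $U$. Applying (B.2) to the coordinates other than $r$ gives, for large $N$,
$$\int_GF_{\mathbf x}\,d\Pi(\cdot\,|\,U_r=s)\le2\int F_{\mathbf x}\,d\Pi(\cdot\,|\,U_r=s').$$
Integrating over $s\in I_r$ and $s'\in[0,1]$, we obtain
$$\int_G\mathbb 1(U_r\in I_r)F_{\mathbf x}\,d\Pi\le2|w_r(\mathbf x)|\int F_{\mathbf x}\,d\Pi.$$
Summing over $r$ and then over $\mathbf x$ bounds the last term of (B.4) by $2C/M$, with $C$ independent of $M$.

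Fix $M$ so that this is at most $1/8$. By (B.3) we can then choose $N_0$, independently of $n$ and of the rule, so that $\mathbb P_1(B)\le\mathbb P_0(B)+1/4$ for $N\ge N_0$. The same inequality for $B^c$ completes the proof. $\square$

**Proof of Corollary 3.1** Let $N$ be the smallest integer for which the bound $C\delta^{\rho-J}$ of Theorem 3.1 is at most $\varepsilon/8$. Then $N\ge N_0$ if $\varepsilon_0$ is small, and $\delta\asymp\varepsilon^{1/(\rho-J)}$. Under $\mathbb P_\theta$, the data arise from a clean $P_\theta$-sample by replacing each unit independently with probability $\eta$. By Markov's inequality, more than $k$ units are replaced with probability at most $1/8$.

For $x\in\mathcal X$, let $B=\{\hat\varphi(x)\ge\varphi_0(x)+\delta/2\}$. The error at $x$ is at least $\delta/2$ on $B$ when $\theta=0$, and on $B^c$ when $\theta=1$. Theorem 3.1 gives $\mathbb P_0(B)+\mathbb P_1(B^c)\ge3/4$. The contamination does not depend on $x$, so Fubini's theorem yields
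$$R_{n,k}(\hat\varphi,P_0)+R_{n,k}(\hat\varphi,P_1)\ge2^{-p}\,\frac\delta2\Big(\frac34-\frac28\Big).\qquad\square$$

### C Optimal rates

**Proof of Theorem 4.1** Fix a contaminated sample, and let $\mathcal Z$ be the list of the at most $2k$ points removed or inserted. For $x\in\mathcal X$, call a scale $s=s_l\ge h$ *good* if

(i) the clean sample has at least $2\lambda(s/h)^\sigma$ points in $A_x\times\,]\varphi(x)-s/3,\varphi(x)]$, and

(ii) $\mathcal Z$ has fewer than $\lambda(s/h)^\sigma$ points in $A_x\times[\varphi(x)-s,\varphi(x)+s]$.

Let $V(x)$ and $W(x)$ be the largest scales at which (i) and (ii), respectively, fail, with value $0$ if there is no failure.

Suppose that $\varphi(x)\in[a_l,a_l+s_l]$ and that $s_l$ is good. If $\varphi(x)<a_l+s_l/3$, all the units counted in step **[3]** are inserted ones, and (ii) gives $a_{l+1}=a_l$. If $\varphi(x)>a_l+2s_l/3$, then (i) and (ii) give $a_{l+1}=a_l+s_l/3$. In the remaining case both candidate intervals contain $\varphi(x)$. So $\varphi(x)$ stays in the next interval. Since the intervals are nested,
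$$|\check\varphi_J(x)-\varphi(x)|\le s^*(x):=\max\{h,V(x),W(x)\}.\tag{C.1}$$

The variable $V(x)$ depends only on the clean sample. By (A.1) and Chernoff's bound,
$$\mathbb EV(x)\le\sum_{s_l\ge h}s_l\exp\{-\lambda(s_l/h)^\sigma/2\}\le Ch.$$

We bound $W$ by a Vitali covering argument. Fix $x'=(x_1,\dots,x_{p-1})$. Let $k(x')$ be the number of points $(u,y)$ of $\mathcal Z$ with $x_i-h<u_i\le x_i$ for all $i<J$. Then $\int k(x')dx'\le2kh^{J-1}$. When $p=1$ the integration over $x'$ is omitted.

On the segment $\{x'\}\times[1/2,1]$, select a point maximizing $W$, with value $w_1>0$. Discard all points whose frontier value is within $2w_1$ of that of the selected point. Repeat among the remaining points as long as $W$ is positive somewhere, obtaining points $x^{(j)}$ with values $w_1\ge w_2\ge\cdots$.

The intervals $[\varphi(x^{(j)})-w_j,\varphi(x^{(j)})+w_j]$ are disjoint. Since (ii) fails for each of them, the process stops and $\sum_j\lambda(w_j/h)^\sigma\le k(x')$. By (A1), the set discarded at stage $j$ has length at most $4Lw_j$, and $W\le w_j$ on it. Therefore
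$$\int_{1/2}^1W^{\sigma-1}dx_p\le4L\sum_jw_j^\sigma\le\frac{4L}\lambda h^\sigma k(x').$$
Integrating over $x'$ and using $h^{\sigma+J-1}=1/n$ gives $\int_{\mathcal X}W^{\rho-J}\le8L\varepsilon/\lambda$ for every contamination. As $\rho-J\ge1$, Hölder's inequality yields $\int_{\mathcal X}W\le C\varepsilon^{1/(\rho-J)}$. Together with (C.1), this proves the theorem.

For Remark 4.1, suppose first that $s^*(x)<L$. The smallest scale exceeding $s^*(x)$ is good and is at most $3s^*(x)/2$. So $\mathcal S(x)$ contains an unreplaced output within $s^*(x)/2$ of $\varphi(x)$. The output nearest to $\check\varphi_J(x)$ is then within $5s^*(x)/2$ of $\varphi(x)$. If $s^*(x)=L$, the same bound follows from the cap. $\square$

**Proof of Theorem 4.2** Let $\varphi_0(x)=1+\sum_ix_i$, and write $t=\varphi_0(x)-y$. Let $P_0$ have density $c_0t^\beta$ below this frontier, where $c_0$ is the normalizing constant. The classes $\mathcal P_L$ increase with $L$. Corollary 3.1, applied to this $P_0$, therefore gives the lower bound $c\varepsilon^{1/(\rho-J)}$ for $J<p$ and all large $L$. In view of Theorem 4.1, it remains to prove the lower bound $c\{n^{-1/\rho}+\varepsilon^{1/(\beta+1)}\}$ for arbitrary estimators.

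Let $s:[0,1]^p\to[0,\delta]$, with $\delta\le1/2$, be $\frac12$-Lipschitz in each coordinate. Define $P^s$ by keeping the density $c_0t^\beta$ for $t\ge2s(x)$, and replacing it by $c_02^{\beta+1}\{t-s(x)\}^\beta\,\mathbb 1(t>s(x))$ for $t<2s(x)$. This preserves the integral over $y$. The frontier of $P^s$ is $\varphi_0-s$, and $P^s\in\mathcal P_L$ for large $L$. The total variation distance between $P^s$ and $P^{s'}$ is at most $C\delta^{\beta+1}\mathrm{vol}\{s\ne s'\}$.

For $k\ge1$, take $s\equiv0$ and $s'\equiv\delta=c\varepsilon^{1/(\beta+1)}$. With $c$ small, the two samples can be coupled so that they differ in at most $k$ units with probability at least $1/2$. On that event the second sample is an admissible data set under both distributions. The sum of the two risks is thus at least $2^{-p}\delta/2$.

Finally, partition $\mathcal X$ into cubes of side $\delta\asymp n^{-1/\rho}$. On each cube let $s$ be either zero or half the sup-norm distance to the boundary of the cube, and let $s=0$ outside $\mathcal X$. Changing the choice on one cube changes the frontier by $c\delta^{p+1}$ in $L^1$. It changes the law of the sample by at most $Cn\delta^\rho$ in total variation, which is at most $1/2$ if $\delta n^{1/\rho}$ is small enough.

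Assouad's lemma (Tsybakov 2009, Theorem 2.12) states that, when neighbouring laws on a hypercube are within total variation $1/2$, every estimator gets at least a quarter of the coordinates wrong in expectation at some vertex. The maximal risk is therefore at least $c\delta^{-p}\delta^{p+1}\asymp n^{-1/\rho}$. $\square$

## References

[1] Aragon, Y., A. Daouia and C. Thomas-Agnan (2005), Nonparametric frontier estimation: a conditional quantile-based approach, *Econometric Theory*, 21, 358–389.

[2] Cazals, C., J.-P. Florens and L. Simar (2002), Nonparametric frontier estimation: a robust approach, *Journal of Econometrics*, 106, 1–25.

[3] Chen, M., C. Gao and Z. Ren (2018), Robust covariance and scatter matrix estimation under Huber's contamination model, *Annals of Statistics*, 46, 1932–1960.

[4] Daouia, A., J.-P. Florens and L. Simar (2010), Frontier estimation and extreme value theory, *Bernoulli*, 16, 1039–1063.

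[5] Daouia, A., J.-P. Florens and L. Simar (2012), Regularization of nonparametric frontier estimators, *Journal of Econometrics*, 168, 285–299.

[6] Daouia, A., J.-P. Florens and L. Simar (2021), Robustified expected maximum production frontiers, *Econometric Theory*, 37, 346–387.

[7] Daouia, A. and I. Gijbels (2011), Robustness and inference in nonparametric partial frontier modeling, *Journal of Econometrics*, 161, 147–165.

[8] Daouia, A. and T. Laurent (2026), Robust frontier and efficiency analysis with frontiles, TSE Working Paper 1731.

[9] Daouia, A. and A. Ruiz-Gazen (2006), Robust nonparametric frontier estimators: qualitative robustness and influence function, *Statistica Sinica*, 16, 1233–1253.

[10] Deprins, D., L. Simar and H. Tulkens (1984), Measuring labor inefficiency in post offices, in *The Performance of Public Enterprises*, North-Holland, 243–267.

[11] Diakonikolas, I., D. Kane and A. Stewart (2017), Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures, *Proceedings of FOCS*, 73–84.

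[12] Donoho, D.L. and P.J. Huber (1983), The notion of breakdown point, in *A Festschrift for Erich L. Lehmann*, Wadsworth, 157–184.

[13] Donoho, D.L. and R.C. Liu (1988), The "automatic" robustness of minimum distance functionals, *Annals of Statistics*, 16, 552–586.

[14] Dwork, C., V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth (2015), Preserving statistical validity in adaptive data analysis, *Proceedings of STOC*, 117–126.

[15] Dwork, C., F. McSherry, K. Nissim and A. Smith (2006), Calibrating noise to sensitivity in private data analysis, *Theory of Cryptography Conference*, 265–284.

[16] Härdle, W., B.U. Park and A.B. Tsybakov (1995), Estimation of non-sharp support boundaries, *Journal of Multivariate Analysis*, 55, 205–218.

[17] Kergin, P. (1980), A natural interpolation of $C^K$ functions, *Journal of Approximation Theory*, 29, 278–293.

[18] Korostelev, A., L. Simar and A.B. Tsybakov (1995), Efficient estimation of monotone boundaries, *Annals of Statistics*, 23, 476–489.

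[19] Tsybakov, A.B. (2009), *Introduction to Nonparametric Estimation*, Springer, New York.
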